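# A Short Convergence Analysis of the Alternate Minimization Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternate minimization (AM) gradient method of Dai and Yuan minimizes the gradient norm at odd iterations and the function value at even ones. For strictly convex quadratics in two dimensions, Dai and Yuan proved that the gradient norms converge Q-superlinearly, with order only 1, unless the first step reaches the solution. In this paper, we give a short geometric proof of their theorem, in which no stepsize is computed. An odd step and the following even step multiply the gradient norm by the sine and the tangent of the same angle, namely the angle between two successive iterates of the power method. We also prove their Q-linear estimate for strictly convex quadratics in any dimension, with the same constant and without the Kantorovich inequality.

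**Key words:** gradient method, alternate minimization, strictly convex quadratic, power method, convergence rate.

**Mathematics subject classification:** 65F10, 65K05, 90C20.

## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric and positive definite, and let $b\in R^n$. Solving $Ax=b$ amounts to finding the solution $x^*=A^{-1}b$ of

$$\min\ q(x)=\tfrac12x^TAx-b^Tx. \tag{1.1}$$

Write $g(x)=Ax-b$ and $g_k=g(x_k)$. From a given point $x_1$, a gradient method generates

$$x_{k+1}=x_k-\alpha_kg_k. \tag{1.2}$$

The steepest descent (SD) method chooses $\alpha_k$ to minimize $q(x_{k+1})$, and the minimal gradient method chooses it to minimize $\|g_{k+1}\|_2$. Either rule, used alone, generally leads to zigzags and linear convergence (see [1, 7, 10]). Barzilai and Borwein [2] found a nonmonotone rule that is R-superlinearly convergent for generic starting values when $n=2$.

In 2003, Dai and Yuan [3] obtained a monotone method with superlinear convergence in the plane by using the two classical rules in turn. Their alternate minimization (AM) method takes

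$$\alpha_k=\begin{cases}\operatorname{argmin}_\alpha\|g(x_k-\alpha g_k)\|_2,&\text{for odd }k;\\ \operatorname{argmin}_\alpha\, q(x_k-\alpha g_k),&\text{for even }k.\end{cases} \tag{1.3}$$

(If $g_k=0$, the iteration stays at $x^*$.) Their main result, [3, Theorem 3.1], states that if $n=2$ and $g_2\ne0$, then $\|g_k\|_2$ tends to zero Q-superlinearly, with order only 1. Their second result, [3, Theorem 3.2], is an explicit Q-linear estimate for every $n$.

The proofs in [3] are the only earlier ones known to us. The first follows the ratio of the two gradient components, uses the stepsize formulae to express the reduction factors as rational functions of this ratio, and bounds these functions from both sides. Component ratios are also the tool in recent work on related methods, for example [6]. The second proof applies the Kantorovich inequality twice.

In this paper, we prove both theorems directly from (1.3). In §2, we recall the right triangle attached to each step. In §3, we observe that in the plane an odd step and the next step have the same acute angle, which gives the main theorem. We then obtain the Q-linear estimate from the slope of a parabola. A numerical example is given in §4, and the last section compares the proofs with the original ones.

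## 2. Motivation and the geometry of one step

Here $n$ is arbitrary. By (1.2),

$$g_k=g_{k+1}+\alpha_kAg_k. \tag{2.1}$$

As noted in [3], the first-order conditions for (1.3) are

$$g_{k+1}\perp Ag_k\quad\text{for odd }k,\qquad g_{k+1}\perp g_k\quad\text{for even }k. \tag{2.2}$$

Thus the three vectors in (2.1) always form a right triangle, which suggests working with angles. For $v\neq0$, let $\theta(v)$ be the angle between $v$ and $Av$. Since $v^TAv>0$, we have $0\le\theta(v)<\pi/2$. Hence $\theta(v)$ is also the angle between the *lines* spanned by $v$ and $Av$.

Suppose that $g_k\ne0$. In the triangle (2.1), the side $g_{k+1}$ is opposite the angle $\theta(g_k)$. The side $g_k$ is the hypotenuse for odd $k$ and the adjacent leg for even $k$. Therefore

$$\frac{\|g_{k+1}\|_2}{\|g_k\|_2}=\begin{cases}\sin\theta(g_k),&\text{for odd }k;\\ \tan\theta(g_k),&\text{for even }k.\end{cases} \tag{2.3}$$

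This includes the degenerate case $\theta(g_k)=0$, in which $g_k$ is an eigenvector and $g_{k+1}=0$.

The relation (2.3) is classical. See [8, §5.3] for the sine formula, [4] for the description of minimal and orthogonal residual methods by angles, and [5] for the trigonometric view of iterative methods.

## 3. Convergence rate analysis

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A$. We begin with the main theorem of [3].

**Theorem 3.1** *Apply the AM method (1.2)–(1.3) to problem (1.1) with $n=2$, and suppose that $g_2\ne0$. Then no $g_k$ vanishes,*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|_2}{\|g_k\|_2}=0, \tag{3.1}$$

*and, for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|_2}{\|g_k\|_2^{1+\varepsilon}}=+\infty. \tag{3.2}$$

**Proof** Since $g_2\neq0$, the vector $g_1$ is neither zero nor an eigenvector. Hence $\mu=\lambda_2/\lambda_1<1$, and in a suitable orthonormal eigenbasis $g_1$ is a multiple of $(1,t)^T$ with $t>0$. Then $A^kg_1$ is a multiple of $(1,t\mu^k)^T$, so

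$$\theta_k:=\theta(A^{k-1}g_1)=\arctan(t\mu^{k-1})-\arctan(t\mu^k)>0. \tag{3.3}$$

By (2.2) and the symmetry of $A$,

$$g_{2k}\perp Ag_{2k-1},\qquad Ag_{2k}\perp g_{2k-1},\qquad g_{2k+1}\perp g_{2k}. \tag{3.4}$$

Suppose that $g_{2k-1}$ is a nonzero multiple of $A^{k-1}g_1$, as is the case for $k=1$. Then $\theta(g_{2k-1})=\theta_k$, and $g_{2k}\ne0$ by (2.3). The first two relations in (3.4) say that a quarter turn of the plane carries the lines of $Ag_{2k-1}$ and $g_{2k-1}$ to those of $g_{2k}$ and $Ag_{2k}$. Hence $\theta(g_{2k})=\theta_k$ as well, and (2.3) gives

$$\frac{\|g_{2k}\|_2}{\|g_{2k-1}\|_2}=\sin\theta_k,\qquad \frac{\|g_{2k+1}\|_2}{\|g_{2k}\|_2}=\tan\theta_k. \tag{3.5}$$

In particular, $g_{2k+1}\ne0$. Both $g_{2k+1}$ and $Ag_{2k-1}$ are orthogonal to $g_{2k}$, so $g_{2k+1}$ is a multiple of $A^kg_1$. By induction, no gradient vanishes and (3.5) holds for all $k$.

Since $\arctan s\sim s$ as $s\to0$, (3.3) gives $\theta_k/\mu^k\to t(\mu^{-1}-1)>0$. Thus $\log\sin\theta_k$ and $\log\tan\theta_k$ are both $k\log\mu+O(1)$. Taking logarithms in (3.5) and then summing, we get

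$$\log\frac{\|g_{k+1}\|_2}{\|g_k\|_2}=\frac k2\log\mu+O(1),\qquad \log\|g_k\|_2=\frac{k^2}4\log\mu+O(k). \tag{3.6}$$

As $\log\mu<0$, the first relation proves (3.1). The two together show that the logarithm of the quotient in (3.2) is $\frac{\varepsilon}{4}k^2|\log\mu|+O(k)$, which tends to $+\infty$. $\square$

The proof shows why alternation removes the zigzag. For the SD method in the plane, two steps return the gradient to its original line, so the iterates trace out similar triangles (see, for example, [9, §2]). For the AM method, an odd step and the next step together apply $A$ to that line. The odd gradients therefore follow the power method and approach an eigendirection, where a single step would be exact.

This parallelism of $g_{2k+1}$ and $Ag_{2k-1}$ is the coordinate-free form of the recurrence (3.10) in [3]. What we add is the equality $\theta(g_{2k})=\theta(g_{2k-1})$ and its use in (3.5). In hindsight, the rational functions calculated in equations (3.12) and (3.14) of [3] are $\sin^2\theta_k$ and $\tan^2\theta_k$.

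We turn to the second theorem of [3]. Write $\|x\|_A=\sqrt{x^TAx}$, so that $\|x-x^*\|_A^2=2(q(x)-q(x^*))$.

**Theorem 3.2** *Apply the AM method (1.2)–(1.3) to problem (1.1) in any dimension, and put $c=(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$. Then, for every $k$,*

$$\|x_{k+1}-x^*\|_A\le c\sqrt{1+c^2-c^4}\,\|x_k-x^*\|_A. \tag{3.7}$$

*The factor in (3.7) is less than 1, so the convergence is Q-linear.*

**Proof** We may assume that $g_k\neq0$. For $\omega=2/(\lambda_1+\lambda_n)$, the eigenvalues of $I-\omega A$ lie in $[-c,c]$. Expanding in an orthonormal eigenbasis of $A$, we see that $\|(I-\omega A)v\|\le c\|v\|$ in both the 2-norm and the $A$-norm. Consider the parabola

$$\phi(\alpha)=\|(I-\alpha A)(x_k-x^*)\|_A^2=\|x_k-\alpha g_k-x^*\|_A^2 .$$

Its minimum value $m$ satisfies $m\le\phi(\omega)\le c^2\phi(0)$.

Its slopes at $0$ and $\alpha_k$ are $-2\|g_k\|_2^2$ and $-2g_k^Tg_{k+1}$. The latter vanishes for even $k$. For odd $k$, (2.1), (2.2) and the minimality in (1.3) give

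$$g_k^Tg_{k+1}=\|g_{k+1}\|_2^2\le\|(I-\omega A)g_k\|_2^2\le c^2\|g_k\|_2^2 .$$

In both cases, $|\phi'(\alpha_k)|\le c^2|\phi'(0)|$. The height of a parabola above its minimum is proportional to the square of its slope, so $\phi(\alpha_k)-m\le c^4(\phi(0)-m)$. Therefore

$$\phi(\alpha_k)\le c^4\phi(0)+(1-c^4)m\le\left[c^4+(1-c^4)c^2\right]\phi(0). \tag{3.8}$$

This is the square of (3.7). The bracket is less than 1 because $0\le c<1$. $\square$

As in [3], this proof measures each step against the SD step from the same point. Comparing an exact line search with the best constant stepsize $\omega$ is a classical device; for $\omega$ itself, see [8, §4.2].

## 4. A numerical example

As an illustration of (3.5), we take the example of [3, §4]. With its two coordinates interchanged, it has $A=\mathrm{diag}(2,\,0.2)$, $b=0$ and $x_1=(1000,1000)^T$, so that $t=\mu=0.1$. The proof of Theorem 3.1 gives the line and the length of each $g_k$ without running the method. These determine $q(x_k)=\frac12g_k^TA^{-1}g_k$. Table 4.1 compares the results with the values reported in [3].

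Table 4.1 Function values predicted by (3.5)

| $k$ | line of $g_k$ | $g_k^Tg_k$ | predicted $q(x_k)$ | $q(x_k)$ in [3] |
|---|---|---|---|---|
| 1 | $(1,10^{-1})$ | 4.04000e+06 | 1.10000e+06 | 1.10000000e+06 |
| 2 | $(-10^{-2},1)$ | 3.23968e+04 | 8.09846e+04 | 8.09846123e+04 |
| 3 | $(1,10^{-2})$ | 2.61890e+02 | 6.55313e+01 | 6.55313486e+01 |
| 4 | $(-10^{-3},1)$ | 2.12109e−02 | 5.30273e−02 | 5.30272643e−02 |
| 5 | $(1,10^{-3})$ | 1.71805e−06 | 4.29517e−07 | 4.29516502e−07 |

## 5. Conclusions and discussions

We have proved the two convergence theorems of Dai and Yuan under their hypotheses and with their full conclusions. Neither proof relies on a cited result or on a formula for the stepsize.

For Theorem 3.1, a right triangle and a quarter turn replace the explicit calculation of the gradient components, the evaluation of two rational reduction factors, and their estimation from above and below. Nontermination, superlinear convergence and the order all follow from the single pair of identities (3.5). For Theorem 3.2, one bound on the slope of a parabola replaces the exact formula for the decrease, the Cauchy inequality and both uses of the Kantorovich inequality.

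The relation (3.6) also gives the leading term of $\log\|g_k\|_2$ under the assumptions of Theorem 3.1, and it corrects a small indexing slip in the preprint version of [3], whose equation numbers we have used. In inequality (3.15) there, $t_k$ should read $t_{\lceil k/2\rceil}$. The exponent of the eigenvalue ratio in (3.16) there should accordingly grow like $k^2/4$ rather than $k^2/2$. The statement of the theorem is not affected.
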